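\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{exm}{Example}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\tv}{tv}
\DeclareMathOperator*{\ave}{ave}
\DeclareMathOperator{\sign}{sign}
\def\f{Fr\'echet }
\def\eps{\varepsilon}
\def\R{\mathbb{R}}

\begin{document}
\title{\bf Response Embeddings and the Curse of Dimensionality in \f Regression:\\ A Finite-Precision Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep \f regression embeds metric space-valued responses in a Euclidean space, regresses the embedded responses on the predictors, and maps the fitted values back. We determine when a method of this form can escape the curse of dimensionality. The response space is bounded and satisfies a quadratic variance inequality, and the conditional law of the response is Lipschitz, in total variation, in a low-dimensional index. The three steps are arbitrary, except that embedded responses and fitted values have $O(\log n)$ bits and that the embedding is chosen without the regression sample. It may use the marginal law of the response. If the squared distance can be approximated by inner products of vectors of polynomial length, a random embedding attains a fixed power of the scalar regression rate. Otherwise, even with only two relevant predictors, the best rate exponent equals that of binning all the predictors, once these are sufficiently numerous. The second case occurs in a compact Hadamard space, although a direct estimator attains the rate $n^{-2/3}$ there. For response laws that depend on $n$, we prove the same failure for phylogenetic trees and for planar distributions with the Wasserstein metric. In specially constructed Hadamard spaces it extends to embeddings with polynomially many bits that are computed from the sample responses themselves.
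\end{abstract}

\section{Introduction}
Distributions, networks and trees are increasingly treated as responses in regression. The usual target is the conditional \f mean \citep{pm}. Since most tools for high-dimensional predictors need Euclidean responses, a natural plan is to proceed in three steps: represent the responses by vectors, regress these vectors on the predictors, and convert the fitted vectors into objects. \citet{far} carried this out with multidimensional scaling. The deep \f regression of \citet{izm} uses ISOMAP, deep neural networks and local \f regression. Its purpose is to inherit the rates of neural networks for compositional functions \citep{sh,kl}, whose exponents do not involve the number $p$ of predictors.

The guarantee of \citet{izm} is conditional. Their Assumption (C2) postulates that the embedded responses equal the manifold coordinates of the conditional means, up to centered noise and a vanishing bias, and they leave the size of this bias open. Later methods avoid the manifold learning step by end-to-end training \citep{e2m,dfnn,desi} or by regressing distances to anchor points \citep{mlm}. This leaves a question about the three-step plan itself. If ISOMAP fails, will some better embedding succeed, or are there responses for which embedding first is bound to fail?

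We answer this question for procedures that work at finite precision. The answer is governed by one quantity $\Gamma_\mu(\eps)$, which depends only on the metric and on the marginal law $\mu$ of the response. It is the length of the vectors needed to approximate, to accuracy $\eps$, the squared distance between a response and a possible conditional mean by an inner product.

The paper makes four contributions. The first two concern bounded spaces with a quadratic variance inequality, conditional laws that are Lipschitz in an $r$-dimensional index, and embeddings that may depend on $\mu$ but not on the regression sample.

First, if $\Gamma_\mu(\eps)$ grows polynomially in $1/\eps$, then $r+1$ random coordinates transfer a fixed power of any scalar regression rate to the \f regression problem (Theorem~\ref{thm:up}). These coordinates need not recover a chart of the regression manifold.

Second, this condition is necessary (Theorems~\ref{thm:low} and \ref{thm:dich}). Suppose that it fails, and that embedded responses and fitted values each take at most $n^B$ values. Then for $p\ge3B$ the best rate exponent is exactly $2B/p$, already when the response depends on one binary predictor and on one of $p$ further predictors. The same exponent is achieved by discarding the embedding and binning every predictor. The lower bound allows arbitrary regression algorithms and arbitrary reverse maps.

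Third, for response laws depending on $n$, the lower bound $n^{-2B/p}$ holds up to logarithmic factors for trees with $O(\log n)$ leaves and for distributions on a disc (Theorems~\ref{thm:tree} and \ref{thm:wass}). With $p\asymp\log n$, such embedding procedures converge at best logarithmically in these models, while direct estimators converge polynomially.

Fourth, we construct Hadamard spaces, depending on $n$, in which the bound persists when the embedding is computed from the sample responses and has polynomially many bits (Theorem~\ref{thm:in}). This covers ISOMAP as used by \citet{izm}, and any replacement for it, at finite precision.

The closest earlier work comes from two areas. In structured prediction, \citet{crr} showed that an inner product representation of the loss suffices for a least squares surrogate, and their comparison argument is one step in our upper bound. Sketched outputs were combined with neural networks by \citet{ela}. \citet{bro} observed that unsupervised principal components of the outputs can miss the regression function. Our lower bounds concern all unsupervised embeddings, including the random ones that remove this defect in Hilbert spaces. In private learning, the approximate factorization norm \citep{ls} characterizes agnostic classification without interaction \citep{enu,enp}, and exponential gains from interaction are known \citep{kas,df}. We borrow from this work the use of duality to produce hard distributions. In our problem there are no labels to flip, the perturbation has to move a \f mean, and the embedding knows the exact law of the objects that it encodes. Further borrowed techniques are credited where they are used.

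Section~\ref{sec:pre} introduces the model and a direct estimator that serves as a benchmark. Embedding procedures and $\Gamma_\mu$ are defined in Section~\ref{sec:met}, and the dichotomy is established in Section~\ref{sec:the}. Section~\ref{sec:app} treats specific response spaces, and Section~\ref{sec:dis} discusses limitations. All proofs are in the Supplementary Material, which follows the references.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Let $(\Omega,d)$ be a complete separable metric space of diameter at most one. Write $\ell_y=d^2(y,\cdot)$, so that $0\le\ell_y\le1$ and $|\ell_y-\ell_{y'}|\le2d(y,y')$. We write $Pf=\int f\,dP$, $\tv(P,Q)=\sup_A|P(A)-Q(A)|$, and $f\mu$ for the measure with density $f$ with respect to $\mu$. An average over a finite set is denoted by $\ave$. Positive constants $c,C$ may change from line to line and depend only on the quantities $c_0$ and $r$ below. All procedures are assumed measurable, and $n\ge2$.

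\subsection{\f means}
Except in Theorem~\ref{thm:wass}, we work under the following condition.
\begin{enumerate}[label=(A\arabic*)]
\item\label{a1} There is $c_0\in(0,1]$ such that every probability measure $P$ on $\Omega$ has a point $b(P)$ with
\begin{equation}\label{eq:var}
P\ell_y-P\ell_{b(P)}\ge c_0\,d^2\{y,b(P)\},\qquad y\in\Omega.
\end{equation}
\end{enumerate}
Thus $b(P)$ is the unique \f mean of $P$. Every Hadamard space satisfies \ref{a1} with $c_0=1$ \citep[Proposition 4.4]{stu}. If $P$ and $Q$ satisfy \eqref{eq:var}, then $(P-Q)(\ell_{b(Q)}-\ell_{b(P)})$ is the sum of two excess risks, and it lies between $2c_0d^2\{b(P),b(Q)\}$ and $4\tv(P,Q)\,d\{b(P),b(Q)\}$. Hence
\begin{equation}\label{eq:lip}
d\{b(P),b(Q)\}\le\frac{2}{c_0}\tv(P,Q),\qquad
P\ell_{b(Q)}-P\ell_{b(P)}\le\frac{8}{c_0}\tv^2(P,Q).
\end{equation}

\subsection{The regression model}
Let $\mathcal G$ be a class of maps from a predictor space $\mathcal X$ to $[0,1]^r$. The class $\mathcal P(\mu,\mathcal G)$ consists of the laws of $(X,Y)$ for which $Y\sim\mu$ and the law of $Y$ given $X=x$ is $P_{g_0(x)}$. Here $g_0\in\mathcal G$, and $\{P_z:z\in[0,1]^r\}$ is any family with
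\[
\tv(P_z,P_{z'})\le2\|z-z'\|_\infty .
\]
The regression function is $m=v\circ g_0$ with $v(z)=b(P_z)$, which is the composite form used in deep \f regression. The risk of an estimator $\hat m$ based on $n$ independent copies of $(X,Y)$ is $E\,d^2\{\hat m(X),m(X)\}$, where $X$ is independent of the sample.

For lower bounds we use a very small class, with $r=1$:
\[
\mathcal X_p=\{0,1\}\times[0,1]^p,\qquad
\mathcal G_p=\{(x_0,x_1,\ldots,x_p)\mapsto x_0(1+x_j)/2:\ j=1,\ldots,p\}.
\]
The predictor $x_0$ divides the population into two groups, and within one group a single unknown predictor $x_j$ has an effect. The lower bounds extend to every compositional class that contains these $p$ quadratic polynomials.

Let $N_{\mathcal G}(\delta)$ be the covering number of $\mathcal G$ in the supremum norm. The following benchmark is obtained by standard arguments.

\begin{prop}\label{prop:dir}
Assume \ref{a1} and let $0<\delta\le1$. There is an estimator, not depending on $\mu$, whose risk on $\mathcal P(\mu,\mathcal G)$ is at most $C[\delta^2+\{\delta^{-r}+\log N_{\mathcal G}(\delta)\}/n]$. In particular, the risk $C(n^{-2/3}+n^{-1}\log p)$ is attainable on $\mathcal P(\mu,\mathcal G_p)$.
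\end{prop}

\section{Methodology}\label{sec:met}
We first specify the class of methods under study. Every step may depend on $\Omega,\mu,\mathcal G,n$ and on a random seed $\xi$ that is independent of the sample.

\begin{defi}\label{def:proc}
A \emph{$(K,M)$-procedure} has three steps.
\begin{enumerate}[label=\arabic*.]
\item \emph{Embedding.} A map $\psi_\xi$ on $\Omega$ with at most $K$ values gives $Z_i=\psi_\xi(Y_i)$.
\item \emph{Regression.} A map $\hat g$ on $\mathcal X$ with at most $M$ values is computed from $\{(X_i,Z_i)\}_{i=1}^n$.
\item \emph{Reverse map.} An $\Omega$-valued map $\hat v$ is computed from all the data $\{(X_i,Y_i)\}_{i=1}^n$, and $\hat m=\hat v\circ\hat g$.
\end{enumerate}
An \emph{in-sample $(H,M)$-procedure} is defined in the same way, except that $(Z_1,\ldots,Z_n)$ is an arbitrary function of $(Y_1,\ldots,Y_n,\xi)$ with at most $2^H$ values.
\end{defi}

A fixed number of bounded coordinates, rounded to a precision that is polynomial in $1/n$, gives $K,M\le n^B$ for a constant $B$. Some such restriction is needed when the steps are arbitrary, since a single real number can store all of $Y$ or all of $X$. The seed may contain an independent sample of responses of any size, so a $(K,M)$-procedure can perform manifold learning with unlimited data. We write $R_n(\mu,p,K,M)$ for the infimum over $(K,M)$-procedures of the maximal risk on $\mathcal P(\mu,\mathcal G_p)$.

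The \f means of subpopulations of mass at least $\eps$ form the set
\[
\mathcal B_\mu(\eps)=\{b(P):P\text{ is a probability measure with }\eps P\le\mu\},\qquad0<\eps\le1.
\]

\begin{defi}\label{def:gam}
$\Gamma_\mu(\eps)$ is the infimum of all $\Gamma$ for which there are a map $\phi$ from $\Omega$ to some finite-dimensional Euclidean space and vectors $c_y$, $y\in\mathcal B_\mu(\eps)$, with
\[
\mu\|\phi\|^2\le1,\qquad\|c_y\|\le\Gamma,\qquad\mu|\ell_y-\langle c_y,\phi\rangle|\le\eps .
\]
\end{defi}

We now describe the procedure behind the upper bound. It accepts any scalar regression method with the following property.
\begin{enumerate}[label=(A\arabic*)]
\setcounter{enumi}{1}
\item\label{a2} There is $\zeta_n\in[n^{-1/2},1]$ such that, for every law in $\mathcal P(\mu,\mathcal G)$ and every measurable $f:\Omega\to[-1,1]$, the method applied to $\lfloor n/2\rfloor$ pairs $(X_i,f(Y_i))$ returns $\hat f$ with $E|\hat f(X)-E\{f(Y)\mid X\}|\le\zeta_n$.
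\end{enumerate}
The target in \ref{a2} is a Lipschitz function of $g_0$, so it is compositional whenever $g_0$ is. Bounds of this type for neural networks are given by \citet{kl}. Proposition~\ref{prop:dir}, applied to an interval, also supplies such a method.

Fix $\eps$ with $\Gamma_\mu(\eps)<\infty$, put $\Gamma=1+\Gamma_\mu(\eps)$, and take $\phi$ as in Definition~\ref{def:gam}. Let $\bar\phi=(\eps/\Gamma)\phi\,1\{\|\phi\|\le\Gamma/\eps\}$ and $\delta=\zeta_n^{1/(2r+2)}$. Let $[\,\cdot\,]$ round each coordinate to a nearest point of $\delta\mathbb Z\cap[-1/\delta,1/\delta]$.

\medskip\noindent\textbf{Algorithm 1} (random embedding).
\begin{enumerate}[label=\arabic*.]
\item Draw a matrix $G$ with $r+1$ rows and independent standard normal entries. Set $Z_i=[G\bar\phi(Y_i)]$.
\item On the first half of the sample, regress each coordinate of $\delta Z_i$ on $X_i$. Divide the fits by $\delta$ to obtain $\hat z$, and set $\hat g=[\hat z]$.
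\item Let $\hat v(z)$ be the \f mean of the responses in the second half with $\hat g(X_i)=z$, or a fixed point if there are none.
\end{enumerate}
This is a $(K,M)$-procedure with $K=M\le3^{r+1}n^{1/2}$.

\section{Asymptotic Properties}\label{sec:the}
We begin with the risk of Algorithm 1.

\begin{thm}\label{thm:up}
Assume \ref{a1} and \ref{a2}, and let $\gamma=1/\{(2r+2)(2r+3)\}$. On $\mathcal P(\mu,\mathcal G)$, the risk of Algorithm 1 is at most
\[
C\left[\eps^{2/(r+2)}+\eps^{-1}\{1+\Gamma_\mu(\eps)\}^2\zeta_n^{\gamma}\right].
\]
If $\Gamma_\mu(\eps)=O(\eps^{-a})$ for some $a\ge0$ and $\zeta_n\to0$, the choice $\eps=\zeta_n^{\gamma/(2a+2)}$ gives the risk $O(\zeta_n^{\gamma/\{(a+1)(r+2)\}})$.
\end{thm}

The next result shows that no other embedding, regression method or reverse map can compensate for a large value of $\Gamma_\mu$.

\begin{thm}\label{thm:low}
Assume \ref{a1} and let $M\ge2$. Then
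\begin{equation}\label{eq:bin}
R_n(\mu,p,K,M)\le C(M^{-2/p}+n^{-2/3}+n^{-1}\log p),
\end{equation}
and this is attained with a map $\hat g$ that does not depend on the data. Conversely, if $\Gamma_\mu(\eps)>\max(5/\eps,\,n^2KM^{4/p})$ for some $\eps\in(0,1]$, then
\begin{equation}\label{eq:low}
R_n(\mu,p,K,M)\ge c\,\eps^5M^{-2/p}.
\end{equation}
\end{thm}

The proof of \eqref{eq:low} has three parts. A large $\Gamma_\mu$ yields many nearly orthogonal perturbations of $\mu$. An envelope identity for the \f variance shows that each of them moves the mean of some subpopulation. Finally, an embedding with $K$ values is almost blind to most of the perturbations. The regression step therefore cannot tell which predictor matters and must divide its resolution among all of them. The reverse map sees the original responses, but it cannot restore what $\hat g$ has discarded.

To combine the two theorems, fix an integer $B\ge1$ and define the optimal exponent
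\[
\rho_p=\liminf_{n\to\infty}\frac{-\log R_n(\mu,p,n^B,n^B)}{\log n}.
\]

\begin{thm}[Dichotomy]\label{thm:dich}
Assume \ref{a1} and let $\mu$ be any probability measure on $\Omega$.
\begin{enumerate}[label=(\roman*)]
\item If $\Gamma_\mu(\eps)=O(\eps^{-a})$ as $\eps\to0$ for some $a\ge0$, then $\rho_p\ge1/\{180(a+1)\}$ for every $p$.
\item Otherwise, $\rho_p=2B/p$ for every $p\ge3B$.
\end{enumerate}
\end{thm}

Thus there is no intermediate behavior. If some embedding procedure improves on the exponent of binning for a single $p\ge3B$, then Algorithm 1 has an exponent bounded away from zero for all $p$. By Theorem~\ref{thm:up} it then also transfers a fixed power of the scalar rate for every class $\mathcal G$. Two familiar kinds of spaces fall under (i), with features that do not depend on $\mu$ beyond a truncation level.

\begin{exm}\label{ex:hil}
Let $\Omega$ be a closed convex subset of a separable Hilbert space, with $0\in\Omega$. Let $\Pi$ be a finite-rank orthogonal projection with $E\|Y-\Pi Y\|\le\eps/2$. The choices $\phi(Y)=3^{-1/2}(1,\|Y\|^2,\Pi Y)$ and $c_y=3^{1/2}(\|y\|^2,1,-2\Pi y)$ show that $\Gamma_\mu(\eps)\le5$. After scaling, this covers the univariate distributions, graph Laplacians and covariance matrices considered by \citet{izm}.
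\end{exm}

\begin{exm}
If $y_1,\ldots,y_L$ is an $\eps/2$-net of $\Omega$, then $\phi=L^{-1/2}(\ell_{y_1},\ldots,\ell_{y_L})$ shows that $\Gamma_\mu(\eps)\le L^{1/2}$. Hence spaces of finite box dimension that satisfy \ref{a1} fall under (i).
\end{exm}

\section{Trees, Distributions and In-Sample Embeddings}\label{sec:app}
The space of phylogenetic trees of \citet{bhv} is a Hadamard space. Proposition~\ref{prop:dir} applies to its closed balls of diameter at most one, with constants that do not depend on the number of leaves. Embedding procedures behave differently.

\begin{thm}\label{thm:tree}
There is $c_1>0$ such that for all large odd $N$ there is a law $\mu_N$, on a ball of diameter at most one in the space of trees with $4N$ leaves, with $\Gamma_{\mu_N}(c_1N^{-8})\ge2^{N/3}$. Consequently:
\begin{enumerate}[label=(\roman*)]
\item for all $n,K,M\ge2$ there is $N\le C\log(nKM)$ such that, for every $p$,
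\[R_n(\mu_N,p,K,M)\ge c\{\log(nKM)\}^{-40}M^{-2/p};\]
\item case (ii) of Theorem~\ref{thm:dich} holds for some law on a compact Hadamard space, obtained by joining these balls at their centers.
\end{enumerate}
\end{thm}

The hard models behind Theorem~\ref{thm:low} may have nonuniform predictors. Those in the next two theorems are explicit. Call a law in $\mathcal P(\mu,\mathcal G_p)$ a \emph{geodesic model} if $X$ is uniform on $\mathcal X_p$ and, on $\{x_0=1\}$, the regression function is a constant-speed geodesic parametrized by $x_j$.

Bivariate distributions do not satisfy \ref{a1}, so we impose \eqref{eq:var} on the conditional laws only. The failure below is therefore not caused by poorly identified means.

\begin{thm}\label{thm:wass}
Let $\Omega$ be the space of probability measures on a closed planar disc of diameter one, with the quadratic Wasserstein metric. Let $\mathcal P^*(\mu,p)$ consist of the laws in $\mathcal P(\mu,\mathcal G_p)$ whose conditional laws satisfy \eqref{eq:var} with $c_0=1/2$.
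\begin{enumerate}[label=(\roman*)]
\item One estimator has risk at most $C\{(\log n/n)^{2/7}+n^{-1}\log p\}$ on $\mathcal P^*(\mu,p)$ for all $\mu$.
\item For all $n,K,M\ge2$ there is $\mu$ such that, for every $p$, every $(K,M)$-procedure has risk at least $c\{\log(nKM)\}^{-27}M^{-2/p}$ in some geodesic model in $\mathcal P^*(\mu,p)$.
\end{enumerate}
\end{thm}

In practice, manifold learning is usually run on the sample responses. The last theorem allows this, and it allows far more coordinates.

\begin{thm}\label{thm:in}
For all $H,M\ge2$ there are a compact Hadamard space of diameter at most one and a law $\mu$ on it with the following property. For all $n$ and $p$, every in-sample $(H,M)$-procedure has risk at least
\[
\frac{c\,M^{-2/p}}{\log(HM)}
\]
in some geodesic model in $\mathcal P(\mu,\mathcal G_p)$.
\end{thm}

With $H$ polynomial in $n$, the embedding can pass on the whole matrix of pairwise distances, with polynomially many digits per entry. If $M$ is also polynomial in $n$ and $p\asymp\log n$, the risk is at least $c'/\log n$ for some $c'>0$. The estimator of Proposition~\ref{prop:dir} has risk $O(n^{-2/3})$ in the same models.

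\section{Discussion}\label{sec:dis}
Under \ref{a1} and at logarithmic precision, whether an unsupervised embedding can remove the curse of dimensionality is a property of $(\Omega,d,\mu)$. The response spaces for which deep \f regression was developed have this property. It does not follow from compactness, nonpositive curvature or a one-dimensional regression manifold. Where it fails, the predictors must take part in choosing the features of the response, as they do in end-to-end training. None of this contradicts the theorem of \citet{izm}, which assumes that the embedding succeeds.

The results have several limitations. The exponent in Theorem~\ref{thm:up} and the powers of the logarithms are not claimed to be sharp. The features in Algorithm 1 may depend on $\mu$, and we do not address learning them from few responses. The lower bounds are worst-case statements at finite precision, and they use noise that leaves the regression manifold. Finally, the spaces in Theorem~\ref{thm:in} grow with $H$, and for trees and planar distributions we do not prove a lower bound for in-sample embeddings.

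\newpage
\begin{center}{\large\bf Supplementary Material}\end{center}
\setcounter{subsection}{0}\setcounter{equation}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\renewcommand{\thelem}{S\arabic{lem}}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection{Proof of Proposition \ref{prop:dir}}
For $f:\mathcal X\to\Omega$ let $\mathcal E(f)=E\{\ell_{f(X)}(Y)-\ell_{m(X)}(Y)\}$. By \eqref{eq:var}, $E\,d^2\{f(X),m(X)\}\le\mathcal E(f)/c_0$, so it suffices to bound $\mathcal E$. Part (a) below is a stability argument as in \citet{sss} and \citet{esc}, and part (b) is a standard oracle inequality.

\begin{lem}\label{lem:basic}
(a) Assume \ref{a1} and fix a partition of $\mathcal X$ into $L$ cells. Let $\hat f$ be the cellwise sample \f mean from $n$ observations, with a fixed value on empty cells. Then $E\mathcal E(\hat f)\le\mathcal E(f)+4L/(c_0n)$ for every cellwise constant $f$.

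(b) Suppose that the conditional laws satisfy \eqref{eq:var}. A minimizer $\hat f$ of $\sum_{i\le n}\ell_{f(X_i)}(Y_i)$ over a finite class $\mathcal F$ satisfies $E\mathcal E(\hat f)\le2\min_{\mathcal F}\mathcal E+16\log|\mathcal F|/(c_0n)$.
\end{lem}
\begin{proof}
(a) Take $n+1$ observations. Deleting one from a cell that contains $k\ge2$ of them changes the empirical law of that cell by at most $1/k$ in total variation. By \eqref{eq:lip}, the loss at the deleted observation changes by at most $4/(c_0k)$. This bound is trivial for $k=1$. The average leave-one-out loss therefore exceeds the minimal cellwise constant empirical loss by at most $4L/\{c_0(n+1)\}$. Take expectations.

(b) Let $W_f=\ell_{f(X)}(Y)-\ell_{m(X)}(Y)$, with sample average $\bar W_f$. Then $|W_f|\le1$ and $EW_f^2\le4\mathcal E(f)/c_0$. For $\lambda=c_0/8$,
\[Ee^{-\lambda W_f}\le1-\lambda\mathcal E(f)+\lambda^2EW_f^2\le e^{-\lambda\mathcal E(f)/2}.\]
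Jensen's inequality gives $E\max_f\{\mathcal E(f)/2-\bar W_f\}\le\log|\mathcal F|/(\lambda n)$. Finally, $E\bar W_{\hat f}\le\min_{\mathcal F}\mathcal E$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dir}]
Divide $[0,1]^r$ into at most $(2/\delta)^r$ cubes of side at most $\delta$. Each element $g$ of a minimal $\delta$-net of $\mathcal G$ pulls these cubes back to a partition of $\mathcal X$. If $\|g-g_0\|_\infty\le\delta$, the conditional laws within a cell are at most $6\delta$ apart. By \eqref{eq:lip}, some cellwise constant function then has $\mathcal E\le C\delta^2$. Fit the cellwise means for every $g$ on half of the sample, select among them on the other half, and apply Lemma~\ref{lem:basic}. For $\mathcal G_p$ take $\delta=n^{-1/3}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}
Put $\bar c_y=(\Gamma/\eps)c_y$. Since $\mu(\|\phi\|1\{\|\phi\|>\Gamma/\eps\})\le\eps/\Gamma$, we have for $y\in\mathcal B_\mu(\eps)$
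\begin{equation}\label{eq:feat}
\|\bar\phi\|\le1,\qquad\|\bar c_y\|\le\Gamma^2/\eps,\qquad\mu|\ell_y-\langle\bar c_y,\bar\phi\rangle|\le2\eps.
\end{equation}
Let $\Phi(x)=P_{g_0(x)}\bar\phi$.

\emph{Step 1: the regression error.} For real $u$ we have $|[u]-u|\le\delta+\delta u^2$, so $E\|Z-G\bar\phi(Y)\|\le C\delta$. Applying \ref{a2} conditionally on $G$ gives $E\|\hat z(X)-E(Z\mid X,G)\|\le C\zeta_n/\delta\le C\delta$. Also $|[u]-u'|\le2|u-u'|+\delta$ whenever $|u'|\le1/\delta$. Hence
\begin{equation}\label{eq:fit}
E\|\hat g(X)-G\Phi(X)\|\le C\delta.
\end{equation}

\emph{Step 2: $\hat g$ nearly determines $\Phi$.} We use the covering argument behind probabilistic embedding theorems \citep{bgs}. Take a $\delta$-net $z_1,\ldots,z_L$ of $[0,1]^r$ with $L\le(2/\delta)^r$, and set $\Phi_l=P_{z_l}\bar\phi$. For each $x$ choose $l(x)$, not depending on $G$, with $\|\Phi(x)-\Phi_{l(x)}\|\le4\delta$. Let $\hat l(x)$ be the first minimizer of $\|\hat g(x)-G\Phi_l\|$. By \eqref{eq:fit},
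\[E\|G(\Phi_{\hat l(X)}-\Phi_{l(X)})\|\le2E\|\hat g(X)-G\Phi_{l(X)}\|\le C\delta.\]
For a fixed vector $u\ne0$, $\Pr(\|Gu\|\le t)\le(t/\|u\|)^{r+1}$. Let $w=\delta^{1/(2r+3)}=\zeta_n^\gamma$. Markov's inequality at level $t=\delta/w$ and a union bound over the net, conditionally on $X$, give
\[\Pr\{\|\Phi_{\hat l(X)}-\Phi_{l(X)}\|>w\}\le Cw+L(\delta/w^2)^{r+1}\le Cw.\]
As all these vectors have norm at most one,
\begin{equation}\label{eq:inv}
E\|\Phi_{\hat l(X)}-\Phi(X)\|\le C\zeta_n^\gamma.
\end{equation}

\emph{Step 3: comparison.} Let $h=\eps^{1/(r+2)}$ and divide $[0,1]^r$ into at most $(2/h)^r$ cubes of side at most $h$. For each cube $A$ with $\Pr\{g_0(X)\in A\}\ge\eps$, the \f mean of $Y$ given $g_0(X)\in A$ belongs to $\mathcal B_\mu(\eps)$. Let $\mathcal A$ consist of these means and $b(\mu)$, so that $\eps|\mathcal A|\le Ch^2$. Let $f_0(x)$ be the mean attached to the cube containing $g_0(x)$, or $b(\mu)$ if there is none. By \eqref{eq:lip}, $\mathcal E(f_0)\le Ch^2+(2/h)^r\eps\le Ch^2$.

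By \eqref{eq:feat}, every fixed $\mathcal A$-valued function $f$ satisfies
\[|E\ell_{f(X)}(Y)-E\langle\bar c_{f(X)},\Phi(X)\rangle|\le2\eps|\mathcal A|.\]
Let $f_1(x)$ be the first minimizer of $\langle\bar c_y,\Phi_{\hat l(x)}\rangle$ over $y\in\mathcal A$. Comparing $f_1$ with $f_0$ and using \eqref{eq:inv} yields
\[E\mathcal E(f_1)\le\mathcal E(f_0)+4\eps|\mathcal A|+C\eps^{-1}\Gamma^2\zeta_n^\gamma.\]
Given $G$ and the first half of the sample, $f_1$ is constant on the level sets of $\hat g$. There are at most $(3\delta^{-2})^{r+1}=3^{r+1}/\zeta_n\le3^{r+1}n^{1/2}$ of these. By Lemma~\ref{lem:basic}(a), $E\mathcal E(\hat m)\le E\mathcal E(f_1)+Cn^{-1/2}$, and $n^{-1/2}\le\zeta_n^\gamma$. This proves the first claim. The second follows by substitution.\qed

\subsection{Hiding the relevant predictor}\label{sec:hide}
All lower bounds use the following family. Fix $\alpha\in(0,1)$ and $\Delta>0$. For each $s$ in a finite set, suppose that we have a law $Q_s$, laws $S_{s,t}$ for $t\in[0,1]$ with unique \f means and $\tv(S_{s,t},S_{s,t'})\le|t-t'|$, and a measurable $\theta_s:[0,1]\to[0,1]$. We require
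\begin{gather}
d\{b(S_{s,\theta_s(u)}),b(S_{s,0})\}=\Delta u,\qquad u\in[0,1],\label{eq:speed}\\
(1-\alpha)Q_s+\alpha\int_0^1S_{s,\theta_s(u)}\,du=\mu.\label{eq:marg}
\end{gather}
In model $(s,j)$, the coordinates of $X$ are a Bernoulli$(\alpha)$ variable $X^{(0)}$ and $X^{(l)}=\theta_s(U_l)$, $l=1,\ldots,p$, where the $U_l$ are uniform on $[0,1]$ and all variables are independent. Given $X$, the response has law $Q_s$ if $X^{(0)}=0$ and $S_{s,X^{(j)}}$ otherwise. This model belongs to $\mathcal P(\mu,\mathcal G_p)$: take $P_z=(1-2z)Q_s+2zS_{s,0}$ for $z\le1/2$ and $P_z=S_{s,2z-1}$ for $z\ge1/2$.

For a procedure of either kind in Definition~\ref{def:proc}, let $\mathcal L_{s,j}$ be the law of $(\xi,\{(X_i,Z_i)\}_{i\le n})$ in model $(s,j)$.

\begin{lem}\label{lem:hide}
Suppose that there are laws $\mathcal L_s$, not depending on $j$, with
\begin{equation}\label{eq:tv}
\ave_{s,j}\tv(\mathcal L_{s,j},\mathcal L_s)\le M^{-2/p}/2.
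\end{equation}
Then the risk of the procedure is at least $\alpha\Delta^2M^{-2/p}/60$ in some model $(s,j)$.
\end{lem}
\begin{proof}
For a map $g$ with at most $M$ values, put $\Theta=g\{1,\theta_s(U_1),\ldots,\theta_s(U_p)\}$ and $v_{s,j}(g)=E\,\mathrm{Var}(U_j\mid\Theta)\in[0,1/12]$. On $\{X^{(0)}=1\}$, \eqref{eq:speed} gives
\[d\{\hat m(X),m(X)\}\ge|d\{\hat m(X),b(S_{s,0})\}-\Delta U_j|.\]
Given the sample and the seed, $\hat m(X)$ is a function of $\hat g(X)$. So, whatever $\hat v$ is, the risk in model $(s,j)$ is at least $\alpha\Delta^2Ev_{s,j}(\hat g)$.

Let $\mathsf h$ denote differential entropy. The vector $U=(U_1,\ldots,U_p)$ has $\mathsf h(U)=0$, and normal laws maximize entropy for a given variance. Hence
\[-\log M\le\mathsf h(U\mid\Theta)\le\sum_j\mathsf h(U_j\mid\Theta)\le\frac12\sum_j\log\{2\pi e\,v_{s,j}(g)\}.\]
It follows that $\ave_jv_{s,j}(g)\ge M^{-2/p}/(2\pi e)$ for every $g$. Integrate this inequality under $\mathcal L_s$ and change measure by \eqref{eq:tv}:
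\[\ave_{s,j}E_{\mathcal L_{s,j}}v_{s,j}(\hat g)\ge\Big(\frac1{2\pi e}-\frac1{24}\Big)M^{-2/p}\ge\frac{M^{-2/p}}{60}.\qedhere\]
\end{proof}

\begin{lem}\label{lem:blind}
Suppose that $S_{s,t}=S_{s,0}+\eta t\chi_s\nu$, where $0<\eta\le1$, $\nu$ is a probability measure, and $\ave_s\{\nu(\chi_sf)\}^2\le\lambda\,\nu f^2$ for all $f\in L^2(\nu)$. If $\lambda n^2KM^{4/p}\le1$, then \eqref{eq:tv} holds for every $(K,M)$-procedure.
\end{lem}
\begin{proof}
Define $\mathcal L_s$ by replacing every $S_{s,t}$ with $S_{s,0}$, keeping the same map $\psi_\xi$. Condition on $\xi$, and let $A_1,\ldots,A_K$ be the level sets of $\psi_\xi$. The replacement changes the law of one pair $(X_i,Z_i)$ by at most $\frac12\sum_k|\nu(\chi_s1_{A_k})|$ in total variation. The average over $s$ is at most $\frac12\sum_k\{\lambda\nu(A_k)\}^{1/2}\le\frac12(\lambda K)^{1/2}$. Sum over the $n$ pairs.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:low} and \ref{thm:dich}}
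Write $y_0=b(\mu)$.

\begin{lem}\label{lem:dual}
Let $\Gamma_\mu(\eps)>\Gamma\ge5/\eps$. There are finitely many points $y_s\in\mathcal B_\mu(\eps)$ and functions $\chi_s$ with $|\chi_s|\le1$, $\mu\chi_s=0$,
\[\mu\{\chi_s(\ell_{y_s}-\ell_{y_0})\}\ge\eps/4,\qquad\ave_s\{\mu(\chi_sf)\}^2\le\Gamma^{-1}\mu f^2\quad\text{for all }f\in L^2(\mu).\]
\end{lem}
\begin{proof}
Let $J=\lceil\Gamma^2\rceil$. We choose functions $w_1,\ldots,w_J$, bounded by one, in turn. At stage $s$ consider
\[\phi=3^{-1/2}(1,\ \ell_{y_0},\ J^{-1/2}w_1,\ldots,J^{-1/2}w_{s-1}),\]
which has $\|\phi\|\le1$. By Definition~\ref{def:gam}, there is $y_s\in\mathcal B_\mu(\eps)$ such that $\ell_{y_s}$ is at $L^1(\mu)$-distance greater than $\eps$ from the compact convex set $\{\langle c,\phi\rangle:\|c\|\le\Gamma\}$. The Hahn--Banach theorem gives $w_s$ with $|w_s|\le1$ and
\[\mu(w_s\ell_{y_s})\ge\eps+\Gamma\|\mu(w_s\phi)\|.\]
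The left side is at most one, so
\begin{equation}\label{eq:orth}
(\mu w_s)^2+\{\mu(w_s\ell_{y_0})\}^2+J^{-1}\sum_{s'<s}\{\mu(w_sw_{s'})\}^2\le3\Gamma^{-2}.
\end{equation}
The operator $J^{-1}\sum_sw_s\otimes w_s$ on $L^2(\mu)$ thus has squared Hilbert--Schmidt norm
\[J^{-2}\sum_{s,s'}\{\mu(w_sw_{s'})\}^2\le J^{-1}+6\Gamma^{-2}\le7\Gamma^{-2}.\]
Set $\chi_s=(w_s-\mu w_s)/2$. Since $\mu(\chi_sf)=\mu\{w_s(f-\mu f)\}/2$, the second claim holds with the constant $\sqrt7/(4\Gamma)\le1/\Gamma$. By \eqref{eq:orth},
\[2\mu\{\chi_s(\ell_{y_s}-\ell_{y_0})\}\ge\eps-|\mu(w_s\ell_{y_0})|-|\mu w_s|\ge\eps-\sqrt6/\Gamma\ge\eps/2.\qedhere\]
\end{proof}

These perturbations change a difference of two values of the \f function. The next lemma finds a subpopulation in which they move its minimizer. It rests on the envelope formula \citep[see][]{ms}.

\begin{lem}\label{lem:env}
Let $P$ be a probability measure, $|\chi|\le1$, $\mu\chi=0$ and $\mu\{\chi(\ell_{b(P)}-\ell_{y_0})\}\ge\eps/4$. With $\eta=c_0\eps/64$ put
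\[P_{u,t}=(1-\eta)\{(1-u)\mu+uP\}+\eta(1+t\chi)\mu,\qquad u,t\in[0,1].\]
Then $d\{b(P_{u,1}),b(P_{u,0})\}\ge\eta\eps/32$ for some $u$.
\end{lem}
\begin{proof}
Let $b_{u,t}=b(P_{u,t})$, which is continuous by \eqref{eq:lip}, and let $V(u,t)=\min_yP_{u,t}\ell_y$. For any laws $Q,Q'$,
\[(Q'-Q)\ell_{b(Q')}\le\min_yQ'\ell_y-\min_yQ\ell_y\le(Q'-Q)\ell_{b(Q)}.\]
Hence $V$ is continuously differentiable, with
\[\partial_tV=\eta F_1(b_{u,t}),\qquad\partial_uV=(1-\eta)F_2(b_{u,t}),\]
where $F_1(y)=\mu(\chi\ell_y)$ is $2$-Lipschitz and $F_2(y)=(P-\mu)\ell_y$ is $4$-Lipschitz. Computing $V(1,1)-V(1,0)-V(0,1)+V(0,0)$ in two ways gives
\begin{equation}\label{eq:env}
\eta\int_0^1\{F_1(b_{1,t})-F_1(b_{0,t})\}\,dt=(1-\eta)\int_0^1\{F_2(b_{u,1})-F_2(b_{u,0})\}\,du.
\end{equation}
By \eqref{eq:lip}, $b_{1,t}$ is within $2\eta/c_0$ of $b(P)$ and $b_{0,t}$ is within $2\eta/c_0$ of $y_0$. So the left side of \eqref{eq:env} is at least $\eta(\eps/4-8\eta/c_0)=\eta\eps/8$. The right side is at most $4\max_ud(b_{u,1},b_{u,0})$.
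\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
For \eqref{eq:bin}, divide $[0,1]$ into $k=\min\{\lfloor(M/2)^{1/p}\rfloor,\lceil n^{1/3}\rceil\}$ equal bins. Let $\hat g(x)$ record $x_0$ and the bins of $x_1,\ldots,x_p$. For each $j$, fit cellwise means on the partition given by $x_0$ and the bin of $x_j$, and select $j$ on held-out data. The result is a function of $\hat g$. By \eqref{eq:lip} and Lemma~\ref{lem:basic}, its risk is at most $C\{k^{-2}+(k+\log p)/n\}$.

For \eqref{eq:low}, apply Lemma~\ref{lem:dual} with $\Gamma=\max(5/\eps,n^2KM^{4/p})$. For each $s$, write $y_s=b(P)$ with $\eps P\le\mu$, apply Lemma~\ref{lem:env} with $\chi=\chi_s$, and set $S_{s,t}=P_{u,t}$ for the resulting $u$. Let $\Delta=\eta\eps/32=c_0\eps^2/2048$. The function $t\mapsto d\{b(S_{s,t}),b(S_{s,0})\}$ is continuous, vanishes at zero and is at least $\Delta$ at one. Let $\theta_s(w)$ be the first time that it equals $\Delta w$. Then $\theta_s$ is nondecreasing and \eqref{eq:speed} holds.

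Take $\alpha=\eps/2$. Since $\alpha S_{s,t}\le\mu$, equation \eqref{eq:marg} defines a probability measure $Q_s$. Lemma~\ref{lem:blind} applies with $\nu=\mu$ and $\lambda=1/\Gamma$, and Lemma~\ref{lem:hide} gives \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
For fixed $p$ and large $n$, Proposition~\ref{prop:dir} applied to the responses $f(Y_i)/2$ gives \ref{a2} with $\zeta_n=Cn^{-1/3}$. Theorem~\ref{thm:up} with $r=1$ and $\gamma=1/20$ then gives (i), since $9n^{1/2}\le n^B$ for large $n$.

In case (ii), \eqref{eq:bin} shows that $\rho_p\ge2B/p$ when $p\ge3B$. Fix $a\ge2$ and let $D=2+5B$. There are arbitrarily small $\eps$ with $\Gamma_\mu(\eps)>\eps^{-a}\ge5/\eps$. For $n=\lfloor\eps^{-a/D}\rfloor$ and $K=M=n^B$ we have $n^2KM^{4/p}\le\eps^{-a}$. Thus \eqref{eq:low} gives $R_n\ge c(n+1)^{-5D/a}n^{-2B/p}$ for infinitely many $n$, and $\rho_p\le2B/p+5D/a$. Let $a\to\infty$.
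\end{proof}

\subsection{Proof of Theorem \ref{thm:tree}}
This proof and the next use explicit perturbations. Let $N\ge5$ be odd, let $\omega$ be uniform on $\{\pm1\}^N$, and write $t_-=\max(-t,0)$. For $s\in\{\pm1\}^N$ and $k\in\{1,3\}$ put
\[\chi^k_s(\omega)=\Big(\prod_{i\le k}s_i\omega_i\Big)\cos\Big(\frac\pi4\sum_{i>k}s_i\omega_i\Big).\]

\begin{lem}\label{lem:cube}
We have $|\chi_s^k|\le1$, $E\chi^k_s=0$, and $\ave_s\{E(\chi^k_sf)\}^2\le2^{k-N}Ef^2$ for every $f$. Moreover,
\[E(\chi^1_s\sign\langle s,\omega\rangle)\ge cN^{-1/2},\qquad E(\chi^3_s\langle s,\omega\rangle_-^2)\le-cN^{-1/2}.\]
\end{lem}
\begin{proof}
The cosine is the real part of $\prod_{i>k}(1+\mathrm is_i\omega_i)/\sqrt2$. As a function of $(s_i\omega_i)_{i\le N}$, $\chi_s^k$ therefore has Walsh coefficients bounded by $2^{(k-N)/2}$, and no constant term. The map $s\mapsto E(\chi_s^kf)$ is a convolution, so Parseval's identity gives the bound.

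Let $V=\sum_{i>k}s_i\omega_i$. It is even, and $\Pr(V=0)\ge cN^{-1/2}$. For $k=1$, averaging over $\omega_1$ shows that the first correlation equals $\Pr(V=0)$. For $k=3$ and $f(t)=t_-^2$, the second equals
\[\tfrac18E[\cos(\pi V/4)\{f(V+3)-3f(V+1)+3f(V-1)-f(V-3)\}].\]
The term in braces vanishes for $|V|\ge4$ and equals $-6$ for $V=0$. The cosine vanishes for $|V|=2$.
\end{proof}

An interior edge of a tree is a split of the leaves into two sets. Two splits are compatible if a side of one is disjoint from a side of the other. We use the following description of the distance \citep[Section 2]{op}. Suppose that each edge of either of two trees is incompatible with some edge of the other. Their squared distance is the minimum of $\sum_l(\|A_l\|+\|B_l\|)^2$ over ordered partitions $(A_l)$ and $(B_l)$ of the two edge sets into equally many nonempty blocks, such that $A_l$ is compatible with $B_{l'}$ for $l>l'$ and $\|A_l\|/\|B_l\|$ is nondecreasing. Here $\|\cdot\|$ is the Euclidean norm of the edge lengths.

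\emph{The construction.} For each pair $e=(i,\sigma)$ with $i\le N$ and $\sigma=\pm1$, take two leaves $e'$ and $e''$. Let $\beta=1/(2N)$. For $z\in[-1,1]^N$, the tree $a(z)$ has the $2N$ edges that split off the sets $\{e',e''\}$, with lengths $\beta(1+\sigma z_i)$. For $\omega\in\{\pm1\}^N$, the tree $q(\omega)$ has two edges of length $\beta$. The first splits off $\{(i,\omega_i)':i\le N\}$, and the second splits off all the leaves $e'$. These trees lie in the closed ball $\Omega_N$ of radius $N^{-1/2}$ about the tree with no interior edges.

Let $u_1,\ldots,u_N$ be the standard basis of $\R^N$. Let $\mu_N$ be the equal mixture of the uniform law on the $2N$ trees $a(\pm u_i/N)$ and the uniform law on the trees $q(\omega)$. The trees $a(z)$ lie in one Euclidean orthant, which is convex. Hence $y_s=a(s/N^2)$ is the \f mean of the uniform law on $\{a(s_iu_i/N):i\le N\}$, and $y_s\in\mathcal B_{\mu_N}(\eps)$ for $\eps\le1/4$.

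\emph{The distances.} The second edge of $q(\omega)$ is incompatible with all edges of $y_s$. The first is incompatible exactly with the set $A$ of edges indexed by the pairs $(i,\omega_i)$. With $\kappa=2N^{-3}/(1+N^{-4})$,
\[\|A\|^2=\tfrac12\|y_s\|^2(1+\kappa\langle s,\omega\rangle),\qquad\|A^c\|^2=\tfrac12\|y_s\|^2(1-\kappa\langle s,\omega\rangle).\]
One block gives the squared length $(\|y_s\|+\sqrt2\beta)^2$. Two blocks require $A_2\subset A^c$ and $\|A_1\|\le\|A_2\|$, which is possible only if $\langle s,\omega\rangle<0$. In that case $\|A_1\|+\|A_2\|$ is smallest for $A_2=A^c$. With $t=\kappa\langle s,\omega\rangle_-\le2N^{-2}$, both cases give
\begin{align*}
d^2\{y_s,q(\omega)\}&=\|y_s\|^2+2\beta^2+\sqrt2\beta\|y_s\|(\sqrt{1+t}+\sqrt{1-t})\\
&=(\|y_s\|+\sqrt2\beta)^2-\sqrt2\beta\|y_s\|\{t^2/4+O(N^{-8})\}.
\end{align*}
Here $\beta\|y_s\|\asymp N^{-3/2}$ and $\kappa^2N^{-1/2}\asymp N^{-13/2}$. By Lemma~\ref{lem:cube} there is $c_1>0$ such that, for large $N$ and all $s$,
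\[E[\chi^3_s(\omega)\,\ell_{y_s}\{q(\omega)\}]\ge4c_1N^{-8}.\]

\emph{The bound on $\Gamma$.} Let $\phi$, $c_y$ and $\Gamma$ be as in Definition~\ref{def:gam} with $\eps=c_1N^{-8}$. Then $E\|\phi\{q(\omega)\}\|^2\le2$. By Lemma~\ref{lem:cube}, applied to each coordinate of $\phi$, some $s$ has $\|E[\chi_s^3\,\phi\{q(\omega)\}]\|^2\le2^{4-N}$. For this $s$ we get $4\eps\le2\eps+2^{2-N/2}\Gamma$. Hence $\Gamma\ge2^{N/3}$ for large $N$. Claim (i) now follows from \eqref{eq:low}.

For (ii), join the balls $\Omega_N$, for large odd $N$, at their centers. The result is a compact Hadamard space of diameter at most one, in which each $\Omega_N$ is convex. Let $\mu=\sum_Nw_N\mu_N$ with $w_N\propto N^{-2}$. We have $\mathcal B_{\mu_N}(\eps)\subset\mathcal B_\mu(w_N\eps)$. Replacing $\phi$ by $w_N^{1/2}\phi$ in Definition~\ref{def:gam} shows that $\Gamma_{\mu_N}(\eps)\le w_N^{-1/2}\Gamma_\mu(w_N\eps)$. Thus $\Gamma_\mu(c_1w_NN^{-8})\ge w_N^{1/2}2^{N/3}$, and $\Gamma_\mu$ is not polynomially bounded.\qed

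\subsection{Proof of Theorem \ref{thm:wass}}
(i) Let $W_1$ be the Wasserstein metric of order one. Gluing couplings shows that $|\ell_y-\ell_{y'}|\le2W_1(y,y')$. For $0<h\le1$, rounding locations to a grid of mesh $ch^2$ and masses to multiples of $ch^6$ gives an $h^2$-net of $(\Omega,W_1)$ with log-cardinality at most $Ch^{-4}\log(2/h)$. Divide $[0,1]$ into $\lceil1/h\rceil$ equal bins. Let $\mathcal F$ consist of the net-valued functions that, for some $j$, depend only on $x_0$ and the bin of $x_j$. Then $\log|\mathcal F|\le\log p+Ch^{-5}\log(2/h)$, and $\min_{\mathcal F}\mathcal E\le Ch^2$ by \eqref{eq:lip}. Apply Lemma~\ref{lem:basic}(b) with $h=(\log n/n)^{1/7}$.

(ii) We work in the disc of radius two in $\mathbb C$. Rescaling preserves \eqref{eq:var} and changes only the constant $c$. Let $N$ be large and odd, $\delta=N^{-4}$ and $\eta=N^{-12}$. A configuration of $2N$ points, indexed by $k$ modulo $2N$, is identified with the uniform measure on them. Put $e_k=\exp(\mathrm i\pi k/N)$. For $z\in[-1,1]^N$ let $\tilde z_{2i}=z_i$ and $\tilde z_{2i-1}=0$, and define
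\[a(z)_k=(1+\delta\tilde z_k)e_k,\qquad q(z)_k=(1+\delta\tilde z_k)e_{k+1/2}.\]
For $s\in\{\pm1\}^N$, let $\Pi_s$ be uniform on $\{a(s_iu_i):i\le N\}$. Let $\nu$ be the law of $q(\omega)$, and regard $\chi_s^1$ as a function of $q(\omega)$. In Section~\ref{sec:hide} take $\alpha=1/2$, $\theta_s(u)=u$ and
\[S_{s,t}=(1-\eta)\Pi_s+\eta\{1+(t-\tfrac12)\chi^1_s\}\nu,\qquad Q_s=S_{-s,1/2}.\]
The left side of \eqref{eq:marg} does not depend on $s$, and it defines $\mu$.

\emph{Step 1: optimal matchings.} Consider the costs $C(\sigma)=\sum_k|a(s/N)_k-q(\omega)_{\sigma(k)}|^2$ of permutations $\sigma$. If $\delta$ were zero, the nearest pairs would form a cycle of even length. Its only perfect matchings are $\sigma_+(k)=k$ and $\sigma_-(k)=k-1$, and every other permutation would cost at least $cN^{-2}$ more. The actual value of $\delta$ changes each cost by $O(N^{-3})$, and direct calculation gives
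\[C(\sigma_-)-C(\sigma_+)=2\cos\{\pi/(2N)\}\,N^{-9}\langle s,\omega\rangle.\]
Since $\langle s,\omega\rangle$ is odd, $\sigma_\omega=\sigma_{\sign\langle s,\omega\rangle}$ is cheaper than every other permutation by at least $N^{-9}$.

Fix $s$ and $t$, and define the configuration $a=a^t$ by
\[a_k=(1-\eta)a(s/N)_k+\eta E[\{1+(t-\tfrac12)\chi_s^1(\omega)\}\,q(\omega)_{\sigma_\omega(k)}].\]
Each $a_k$ is within $4\eta$ of $a(s/N)_k$. Replacing $a(s/N)$ by $a$ changes each cost by $O(N^{-11})$, so $\sigma_\omega$ remains optimal, with margin $N^{-9}/2$. Relabel $q(\omega)$ by $\sigma_\omega$. The points of a configuration in the support of $\Pi_s$ are within $2\delta$ of the corresponding points of $a$, which are at least $1/N$ apart. Thus the identity is the optimal matching between $a$ and every $y$ in the support of $S_{s,t}$, and $y_k$ averages to $a_k$ under $S_{s,t}$.

\emph{Step 2: the variance inequality.} Let $\rho\in\Omega$ and $W=d(\rho,a)$. Let $(U,a_I)$ be an optimal coupling of $\rho$ and $a$, with $I$ a uniform index. For a response $y$, glue to it an optimal coupling $(U,y_{I'})$ of $\rho$ and $y$. The quantity $L(y)=2E\langle U-a_I,a_I-y_I\rangle$ averages to zero under $S_{s,t}$.

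Let $y=q(\omega)$. By Birkhoff's theorem the law of $(I,I')$ is a mixture of permutations, so $E|a_I-y_{I'}|^2\ge d^2(a,y)+\kappa\Pr(I\ne I')$ with $\kappa=N^{-10}/4$. Therefore
\begin{align*}
d^2(\rho,y)&=W^2+E|a_I-y_{I'}|^2+L(y)+2E\langle U-a_I,y_I-y_{I'}\rangle\\
&\ge d^2(a,y)+L(y)+\kappa\Pr(I\ne I')-8W\Pr(I\ne I')^{1/2}\\
&\ge d^2(a,y)+L(y)-16W^2/\kappa.
\end{align*}

Now let $y$ be in the support of $\Pi_s$. Put $\iota_k=y_k-a_k$ and $T=E|U-a_{I'}|^2\ge W^2$. Then
\[d^2(\rho,y)=T+d^2(a,y)+L(y)+2E\{\langle U-a_I,\iota_I\rangle-\langle U-a_{I'},\iota_{I'}\rangle\}.\]
The term in braces vanishes when $I=I'$. Otherwise $D=|U-a_I|+|U-a_{I'}|\ge1/N$, and the term is bounded in absolute value by $2\delta D\le2\delta ND^2$. Since $ED^2\le4T$,
\[d^2(\rho,y)\ge d^2(a,y)+L(y)+(1-16\delta N)W^2.\]

Averaging the two bounds gives, for large $N$,
\[S_{s,t}\ell_\rho-S_{s,t}\ell_a\ge\{(1-\eta)(1-16N^{-3})-64N^{-2}\}W^2\ge W^2/2.\]
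So $b(S_{s,t})=a^t$, and \eqref{eq:var} holds with $c_0=1/2$ for all $S_{s,t}$, including the laws $Q_s$.

\emph{Step 3: the speed.} The point $a_k^t$ is affine in $t$, with velocity
\[\eta\{\tfrac12(e_{k+1/2}-e_{k-1/2})E(\chi^1_s\sign\langle s,\omega\rangle)+O(\delta)\}.\]
By Lemma~\ref{lem:cube} its modulus is at least $c\eta N^{-3/2}$. The points move by far less than their spacing, so $t\mapsto a^t$ is a geodesic of constant speed $\Delta_s\ge cN^{-27/2}$. Lemma~\ref{lem:hide} holds with speeds $\Delta_s$ in \eqref{eq:speed} and $\Delta=\min_s\Delta_s$ in its conclusion, since its proof bounds the risk of model $(s,j)$ from below by $\alpha\Delta_s^2Ev_{s,j}(\hat g)$. Choose $N\le C\log(nKM)$ with $2^{N-1}\ge n^2KM^4$, and apply Lemma~\ref{lem:blind} with $\lambda=2^{1-N}$.\qed

\subsection{Proof of Theorem \ref{thm:in}}
Each response will carry an exponentially long table of signs, of which only one entry affects the \f mean. The device of nearly orthogonal constraints is adapted from \citet{fel}. The information bound is the one for the index problem in one-way communication \citep{knr}.

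\emph{Step 1: the space.} Let $N=\lceil8\log(4HM^4)\rceil$. By Hoeffding's inequality and a greedy choice, there is $\mathcal S\subset\{\pm1\}^N$ with $|\mathcal S|\ge e^{N/8}$ and $\langle s,s'\rangle\le N/2$ for distinct $s,s'\in\mathcal S$. Let $D$ be the closed unit ball of $\R^N\times\R\times\R$, and put
\[\rho=N^{-1/2},\qquad\tau=\tfrac{31}{32}\rho,\qquad w_{s,\sigma}=(\rho s,\sigma,1)\quad(\sigma=\pm1).\]
Note that $\|w_{s,\sigma}\|^2=3$ and $\rho\le1/2$. For each table $\omega\in\{\pm1\}^{\mathcal S}$, glue a copy of $D$ to $D$ along the closed convex set
\[D_\omega=\{y\in D:\langle y,w_{s,\omega_s}\rangle\le\tau\text{ for all }s\in\mathcal S\}.\]
Gluing Hadamard spaces along isometric closed convex subsets gives a Hadamard space \citep[Theorem II.11.1]{bh}. The resulting space $\Omega$ is thus a compact Hadamard space. Its diameter is at most two, because $0\in D_\omega$ for all $\omega$. We halve the metric at the end, which affects only $c$. Let $o=(0,0,1)$, and let $q(\omega)$ be the point $o$ of the copy indexed by $\omega$. For $y\in D$,
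\[d\{y,q(\omega)\}=\min_{x\in D_\omega}(\|y-x\|+\|x-o\|).\]

\emph{Step 2: the distances.} Let $y_s=(s/N,0,0)$. Let $o_{s,\sigma}=o-\frac23(1-\tau)w_{s,\sigma}$ be the reflection of $o$ in the hyperplane $\langle\cdot,w_{s,\sigma}\rangle=\tau$. We claim that
\begin{equation}\label{eq:mirror}
d\{y,q(\omega)\}=\|y-o_{s,\omega_s}\|\qquad\text{if }y\in D\text{ and }\|y-y_s\|\le\rho/64.
\end{equation}
Write $w=w_{s,\omega_s}$ and $o'=o_{s,\omega_s}$. For $x\in D_\omega$ we have $\|x-o\|\ge\|x-o'\|$, with equality on the hyperplane. This proves ``$\ge$'' in \eqref{eq:mirror}, and $x=0$ shows that $o'\in D$.

Since $\langle y_s,w\rangle=\rho$, we have $0<\langle y,w\rangle-\tau<\rho/16$, whereas $\langle o',w\rangle-\tau=\tau-1\le-1/2$. The segment from $y$ to $o'$ has length at most two, so it meets the hyperplane at a point $x\in D$ with $\|x-y\|\le\rho/4$. For $s'\ne s$ and either sign $\sigma$,
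\[\langle x,w_{s',\sigma}\rangle\le\rho/2+\sqrt3\,(\rho/4+\rho/64)<\tau.\]
Thus $x\in D_\omega$, which proves \eqref{eq:mirror}. We have also shown that the ball in \eqref{eq:mirror} meets no $D_\omega$, so its interior is open in $\Omega$.

\emph{Step 3: the models.} Let $\Pi_s$ be uniform on the points $(s_iu_i,0,0)\in D$, $i\le N$. Let $\nu$ be the law of $q(\omega)$ for a uniform table, and let $\eta=\rho/256$. For $s\in\mathcal S$ take $\alpha=1/2$, $\theta_s(u)=u$ and
\[S_{s,t}=(1-\eta)\Pi_s+\eta\{1+(t-\tfrac12)\omega_s\}\nu,\qquad Q_s=(1-\eta)\Pi_{-s}+\eta\nu.\]
Again \eqref{eq:marg} defines a law $\mu$ that does not depend on $s$.

On the ball in \eqref{eq:mirror}, the \f function of $S_{s,t}$ agrees with the Euclidean one in which $q(\omega)$ is replaced by $o_{s,\omega_s}$. The corresponding Euclidean mean is
\[(1-\eta)y_s+\eta E[\{1+(t-\tfrac12)\omega_s\}o_{s,\omega_s}].\]
It is within $2\eta=\rho/128$ of $y_s$, so it is a local minimizer of the \f function on $\Omega$. That function is geodesically convex, so the point is $b(S_{s,t})$. It moves along a segment of $D$ with velocity $-\frac23\eta(1-\tau)(0,1,0)$. The models are therefore geodesic, and \eqref{eq:speed} holds with $\Delta\ge\eta/3\ge cN^{-1/2}$.

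\emph{Step 4: the information in the embedding.} In every model the responses are independent with law $\mu$. Generate them from independent variables $T_i$ and $\omega^i$, $i\le n$, as follows. The table $\omega^i$ is uniform. With probability $\eta$, $T_i$ is a symbol $*$ and $Y_i=q(\omega^i)$. Otherwise $T_i$ is uniform on the points $(\pm u_k,0,0)$ and $Y_i=T_i$. The $\mu$-densities of $Q_s$ and $S_{s,t}$ at $Y_i$ depend only on $(T_i,\omega^i_s)$. By Bayes' rule, in model $(s,j)$ the predictor $X_i$ can be generated from $(T_i,\omega_s^i)$ and fresh randomness.

Write $T=(T_i)_{i\le n}$, $Z=(Z_i)_{i\le n}$ and $W_s=(\omega^i_s)_{i\le n}$. The vectors $W_s$ are independent of each other and of $(T,\xi)$. Hence the mutual informations satisfy
\[\sum_{s\in\mathcal S}I(W_s;Z,T,\xi)\le I\{(W_s)_{s\in\mathcal S};Z\mid T,\xi\}\le H\log2.\]
By the inequalities of Pinsker and Jensen, replacing $W_s$ with an independent copy changes the law of $(W_s,Z,T,\xi)$ in total variation by at most $(H/|\mathcal S|)^{1/2}\le M^{-2}/2$ on average over $s$.

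Generate the predictors from this copy, and let $\mathcal L_s$ be the resulting law of $(\xi,\{(X_i,Z_i)\}_{i\le n})$. Given $(Z,T,\xi)$, the $X_i$ are then independent, and $X_i$ has its conditional law given $T_i$ alone. This law does not involve $j$, because the law of $T_i$ given $X_i$ depends only on the binary coordinate of $X_i$. Thus \eqref{eq:tv} holds, and Lemma~\ref{lem:hide} gives a risk of at least $cM^{-2/p}/N$ in some model. Since $N\le C\log(HM)$, the proof is complete.\qed

\end{document}
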